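# The Price of Local Averaging and Linearity in Lipschitz Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor, kernel and other local averaging rules are minimax optimal for Lipschitz regression in fixed dimension. The constants in this statement depend on the dimension, which leaves open how much these rules lose on a general metric space. We determine the worst-case loss. For every compact metric space, every design of $n$ independent training points and every test distribution, some Nadaraya–Watson estimator has risk at most $O(\log^2 n)$ times the minimax risk of that same problem. No smaller order is possible for local averaging. For the larger class of all linear smoothers, the worst-case ratio lies between $(\log n/\log\log n)^2$ and $\log^2 n$, up to constants, and it is unbounded even for fixed training and test points. The upper bound comes from a description of the minimax risk by the distance from test points to training data, measured in a metric averaged over a prior on regression functions.

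## 1 Introduction

A local averaging rule predicts the response at a test point by a weighted mean of the training responses, with weights computed from the covariates. Nearest neighbors, Nadaraya–Watson estimators and histograms are of this form (Stone, 1977; Györfi et al., 2002). Allowing arbitrary real weights gives the linear smoothers, which include local polynomials, splines and kernel ridge regression.

The standard justification for these methods is that they attain the minimax rate for Lipschitz functions on $[0,1]^m$ when $m$ is fixed (Stone, 1982). They are also used on graphs and high-dimensional representations, and with test points distributed differently from the training points. There the classical constants are uninformative. We ask whether the best local averaging rule, or the best linear smoother, is within a universal constant of the best estimator on every metric space, and if not, how large the ratio can be. A bound of $O(n)$ is trivial. We know of no earlier nontrivial bound that holds for all spaces and independent designs.

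Our first contribution is an upper bound of $O(\log^2 n)$ that uses no assumption on dimension, density, or overlap between the training and test distributions. The usual distance from a test point to the training data cannot give such a bound, since it can overstate the minimax risk by a factor of order $n$. We instead measure distance by the root mean square increment of a random Lipschitz function. For the least favorable prior, this distance determines the minimax risk up to $O(\log^2 n)$.

Our second contribution is a matching lower bound. On the cube with the $\ell_\infty$ metric, we construct an estimator whose risk is of order $1/\log^2 n$ in dimensions where every local averaging rule has constant risk. Up to a factor $(\log\log n)^2$, it keeps this risk in dimensions where every linear smoother has constant risk.

In summary:

1. We characterize the minimax risk of Lipschitz regression up to $O(\log^2 n)$, for every compact metric space, independent design and test distribution (Theorem 1).
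2. We show that $\ell_\infty$-Lipschitz functions on $[0,1]^m$ can be learned to risk $\varepsilon^2$ from $\varepsilon^{-O(1/\varepsilon)}\log(2m)$ uniform samples (Theorem 2).
3. We prove that the worst-case price of local averaging is $\Theta(\log^2 n)$, and that the worst-case price of linearity is $(\log n)^{2-o(1)}$ (Theorem 3).
4. We show that the price of linearity is unbounded even when the training points are fixed and coincide with the test points (Theorem 4).

## 2 Related Work

### 2.1 Regression on Metric Spaces

Kulkarni and Posner (1995) bound the risk of nearest neighbors through covering numbers. Kpotufe (2011) proves that $k$-nearest-neighbor regression attains optimal rates for doubling measures. Gottlieb et al. (2017) give efficient Lipschitz regression in spaces of bounded doubling dimension, and Pathak et al. (2022) establish optimal rates over families of covariate shifts. Györfi et al. (2026) treat general metric spaces and obtain rates under a smoothness condition expressed through the mass of balls.

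These guarantees depend on a notion of dimension or concern the worst member of a family of distributions. Our comparison is with the minimax risk of the individual problem, and its constants are absolute.

### 2.2 Linear Versus Nonlinear Estimation

In Gaussian models, linear or affine estimators are within a constant of minimax for one linear functional over a convex class (Donoho, 1994). The same holds for orthosymmetric, quadratically convex classes under squared loss (Donoho et al., 1990). They can lose a power of $n$ over classes such as bounded variation (Donoho and Johnstone, 1998).

The closest general upper bound is due to Juditsky and Nemirovski (2018). For a fixed observation matrix and a class defined by quadratic constraints, they lose a factor logarithmic in the number of constraints. For a fixed design on an $N$-point metric space, this gives a factor $O(\log N)$ for linear smoothers. Their result does not address nonnegative weights or random designs. Theorem 3 shows that a bound of $O(\log n)$ is false for random designs.

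### 2.3 Random Partitions and Influences

Our upper bound uses padded partitions (Bartal, 1996), in the form introduced by Calinescu et al. (2001) and analyzed by Fakcharoenphol et al. (2004). We combine scales through a Lipschitz radius function, as in the Whitney-type constructions of Lee and Naor (2005). Lemma 1 adapts the idea of max-stable sketching (de Haan, 1984; Andoni, 2017).

The closest precursor of our lower bound is the theorem of Austin (2016) that $\ell_\infty$-Lipschitz functions on the cube are close to functions of boundedly many coordinates. It is a continuous analogue of the junta theorem of Friedgut (1998). Together with a dimension count, it already implies a qualitative gap between linear and nonlinear estimators. Finding the size of the gap requires an $L_2$ estimate with the right dependence on accuracy, which is our Lemma 3. Its proof passes to binary digits as in Bourgain et al. (1992), and in high dimension it uses a theorem of Kelman et al. (2020).

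## 3 Preliminaries

We first define the regression problem and then recall the facts about Boolean functions that we need. Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

### 3.1 The Regression Problem and Notation

**Instances.** An *instance* of size $n\ge3$ consists of a compact metric space $(\mathcal X,d)$ and Borel probability measures $\mu_1,\dots,\mu_n,\nu$ on it. The regression function belongs to
$$\mathcal F=\{f:\mathcal X\to[-1,1]\ :\ |f(x)-f(z)|\le d(x,z)\text{ for all }x,z\}.$$
Other Lipschitz constants are covered by rescaling $d$. We observe
$$X_i\sim\mu_i,\qquad Y_i=f(X_i)+\xi_i,\qquad \xi_i\sim\mathcal N(0,1),\qquad i=1,\dots,n,$$
where all the $X_i$ and $\xi_i$ are independent. Equal $\mu_i$ give an IID design, and point masses give a fixed design. The test distribution $\nu$ is arbitrary. We write $\Lambda=\sum_i\mu_i$, a measure of total mass $n$.

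**Estimators.** An estimator may depend on the instance. It is a *linear smoother* if
$$\hat f(x)=\sum_{i=1}^n w_i(x;X_1,\dots,X_n)\,Y_i .$$
It is a *local averaging rule* if, in addition, $w_i\ge0$ and $\sum_iw_i=1$.

**Risks.** Let $R_*$, $R_{\rm lin}$ and $R_{\rm avg}$ be the infimum of
$$\sup_{f\in\mathcal F}\ \mathbb E\int(\hat f-f)^2\,d\nu$$
over all estimators, linear smoothers and local averaging rules, respectively. Thus $R_*\le R_{\rm lin}\le R_{\rm avg}$. The two worst-case prices are
$$\Gamma_{\rm avg}(n)=\sup\frac{R_{\rm avg}}{R_*},\qquad \Gamma_{\rm lin}(n)=\sup\frac{R_{\rm lin}}{R_*},$$
where the suprema range over instances of size $n$.

### 3.2 Fourier Analysis of Boolean Functions

We write $\operatorname{vol}$ for the uniform probability measure on a continuous or discrete cube. A real function $g$ on a discrete cube has an expansion $g=\sum_S\hat g(S)\chi_S$ in the parity characters. The influence of bit $e$ is
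$$\operatorname{Inf}_e(g)=\mathbb E|g(\omega)-g(\omega^{\oplus e})|,$$
where $\omega^{\oplus e}$ is $\omega$ with bit $e$ flipped. If $g$ is $\{0,1\}$-valued, then $\sum_{S\ni e}\hat g(S)^2=\operatorname{Inf}_e(g)/4$. By Chow's theorem, there are at most $2^{(M+1)^2}$ linear threshold functions of $M$ binary variables (see O'Donnell, 2014).

The following is the Fourier concentration theorem of Kelman et al. (2020), in the counting form obtained from Parseval's identity.

**Fact 1.** *For every $\eta>0$ there is $C_\eta$ with the following property. Let $K\ge2$, and let $g$ be a $\{0,1\}$-valued function on a discrete cube with $\sum_e\operatorname{Inf}_e(g)\le K\operatorname{Var}(g)$. Then there is a collection $\mathcal S$ of at most $K^{C_\eta K}$ sets such that $\sum_{S\notin\mathcal S}\hat g(S)^2\le\eta\operatorname{Var}(g)$.*

Neither Theorem 1 nor the determination of $\Gamma_{\rm avg}$ depends on Fact 1.

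## 4 The Risk Bounds and Their Implications for Linear Methods

We begin with a bound that holds for every instance. We then analyze the $\ell_\infty$ cube, and combine the two analyses to obtain the worst-case prices.

### 4.1 A General Theorem for Arbitrary Metric Spaces

**Definition 1 (Prior-Averaged Distance and Radius).** For a finitely supported distribution $\pi$ on $\mathcal F$, define the pseudometric
$$\rho_\pi(x,z)=\big(\mathbb E_{f\sim\pi}(f(x)-f(z))^2\big)^{1/2},$$
and let $B_\pi(x,r)$ denote its closed balls. Set
$$r_\pi(x)=\min\{r>0:\ r^2\Lambda(B_\pi(x,r))\ge1\},\qquad \mathsf D=\sup_\pi\int r_\pi^2\,d\nu .$$

The radius $r_\pi(x)$ balances the squared bias of an average over a ball against its variance. The minimum exists by right-continuity. Since $\rho_\pi\le\min(d,2)$, and since $B_\pi(z,r+\rho_\pi(x,z))\supseteq B_\pi(x,r)$, we have
$$n^{-1/2}\le r_\pi\le2,\qquad |r_\pi(x)-r_\pi(z)|\le\rho_\pi(x,z)\le d(x,z).\tag{1}$$

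**Theorem 1 (Minimax Risk of an Arbitrary Instance).** *For every instance,*
$$\frac{c\,\mathsf D}{\ln^2n}\ \le\ R_*\ \le\ R_{\rm lin}\ \le\ R_{\rm avg}\ \le\ 240\,\mathsf D .$$
*The last inequality holds even if the infimum is restricted to Nadaraya–Watson estimators.*

The proof is in Appendix A.3.

**Remark 1.** The metric $d$ cannot replace $\rho_\pi$ in Definition 1. Take $\{0,1\}^n$ with the normalized Hamming metric and uniform training and test distributions. Balls of radius $1/4$ have probability at most $e^{-n/8}$, so the radius defined through $d$ exceeds $1/4$ everywhere. However, every $f\in\mathcal F$ has variance $O(1/n)$ by the Efron–Stein inequality, so the sample mean has risk $O(1/n)$.

**From a prior to a hard problem.** The main step is the lower bound on $R_*$. A prior that defeats local averaging may be easy for a nonlinear estimator, for example when it is supported on few functions. We use it to build a harder prior, consisting of many bumps with independent signs.

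Normalized random sums of draws from $\pi$ would reproduce $\rho_\pi$, but they need not be Lipschitz with a bounded constant. Maxima preserve the Lipschitz constant, and they retain enough of $\rho_\pi$.

**Lemma 1 (Separation by Random Maxima).** *Fix $\pi$, $z\in\mathcal X$ and $s>0$. There is a random function $G:\mathcal X\to[0,2]$, always $1$-Lipschitz for $d$, such that for all $x,y\in B_\pi(z,9s)$ with $\rho_\pi(x,y)>2s$,*
$$\Pr\big(|G(x)-G(y)|\ge s/4\big)\ge 1/1728 .$$

Cutting along the level sets of $O(\log n)$ such functions produces cells with little training mass. A typical test point stays at distance of order $s/\log n$ from all the cuts.

**Lemma 2 (Padded Cells with Small Training Mass).** *Fix $\pi$ and $0<s\le1/2$, and put*
$$T_s=\{x:2s<r_\pi(x)\le4s\},\qquad L=\lceil1728\ln(16n)\rceil,\qquad\beta=\frac{s}{64L}.$$
*There are finitely many disjoint Borel sets $C_a$ with $\Lambda(C_a)\le s^{-2}$, and a Borel set $T_s'\subseteq T_s$ with $\nu(T'_s)\ge\nu(T_s)/2$, such that the closed $d$-ball of radius $\beta$ around each point of $T_s'$ lies in one of the $C_a$.*

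These lemmas are proved in Appendices A.1 and A.2.

### 4.2 Risk Bounds for the Cube

**The cube instance.** Let $\mathcal X=[0,1]^m$ and $d(x,z)=\|x-z\|_\infty$, and let all the $\mu_i$ and $\nu$ be uniform.

The restricted estimators fail here for familiar reasons. The convex hull of few random points misses most of the cube (cf. Dyer et al., 1992), and a low-dimensional subspace cannot approximate many orthogonal functions (cf. Barron, 1993).

**Proposition 1 (Lower Bounds for Restricted Estimators).** *On the cube instance:*

*(a) if $m\ge32\ln n$, then $R_{\rm avg}\ge1/64$;*

*(b) for every integer $1\le k\le m$,*
$$R_{\rm lin}\ge\frac1{8\pi^2k^2}\left(1-n\Big/\binom mk\right).$$

The proof is in Appendix A.4.

**A nonlinear estimator.** For $K\ge2$ and a sufficiently large absolute constant $C_0$, define
$$H(m,K)=\min\big\{(2+m/K)^{C_0K},\ K^{C_0K}\ln(2m)\big\}.$$
The next lemma shows that integrals over a small family of sets determine a Lipschitz function up to $L_2$ error $O(1/K)$. It is proved in Appendix A.5.

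**Lemma 3 (Test Sets for Lipschitz Functions).** *Let $K\ge2$ and $b=\lceil\log_2(16K)\rceil$. There is a family $\mathcal B$ of unions of dyadic cells of side $2^{-b}$, with $\ln(2|\mathcal B|)\le H(m,K)$, such that every $h:[0,1]^m\to\mathbb R$ that is $1$-Lipschitz for $\ell_\infty$ satisfies*
$$\|h\|_2^2\le3K^{-2}+20\,\delta^{2/3}+4\delta^2,\qquad\text{where }\ \delta=\max_{B\in\mathcal B}\Big|\int_Bh\Big| .$$

We use a minimum-distance estimator in the manner of Yatracos (1985):
$$\hat f\in\arg\min_{g\in\mathcal F}\ \max_{B\in\mathcal B}\ \Big|\int_Bg\,d\nu-\frac1n\sum_{i=1}^nY_i\mathbf 1_B(X_i)\Big|.\tag{2}$$
A measurable minimizer exists because $\mathcal F$ is compact in the supremum norm.

**Theorem 2 (Nonlinear Estimation on the Cube).** *On the cube instance, for every $K\ge2$,*
$$R_*\le C\left(\frac1{K^2}+\Big(\frac{H(m,K)}n\Big)^{1/3}\right).$$

The proof is in Appendix A.6.

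### 4.3 Implications for Local Averaging and Linear Smoothers

**The worst-case prices.** Taking $m$ of order $\log n$ for local averaging, and of order $n$ for linear smoothers, gives our main result. The proof is in Appendix A.7.

**Theorem 3 (Prices of Local Averaging and Linearity).** *For all $n\ge3$,*
$$c\ln^2n\le\Gamma_{\rm avg}(n)\le C\ln^2n,\qquad c\Big(\frac{\ln n}{\ln\ln n}\Big)^2\le\Gamma_{\rm lin}(n)\le C\ln^2n .$$
*Both lower bounds hold with IID training points drawn from the test distribution.*

**Rates and sample sizes.** Suppose that $R_*=n^{-\alpha+o(1)}$ along a sequence of instances, in which the space and the distributions may change with $n$. Theorem 3 gives $R_{\rm avg}=n^{-\alpha+o(1)}$ as well. The polynomial gaps known for bounded variation therefore never occur for a Lipschitz class.

When the risk decays only logarithmically, the effect on sample size can be large. Consider reaching risk $\varepsilon^2$ on the cube, for a small fixed $\varepsilon$ and growing $m$. By Proposition 1, local averaging needs $e^{\Omega(m)}$ samples and linear smoothers need $m^{\Omega(1/\varepsilon)}$. By Theorem 2, $\varepsilon^{-O(1/\varepsilon)}\log(2m)$ samples suffice.

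**Fixed designs.** A gap remains when the design is deterministic. The proof of the following theorem is in Appendix A.8.

**Theorem 4 (Fixed Training and Test Points).** *For infinitely many $n$ there is an $n$-point metric space such that, when each point is observed once and $\nu$ is uniform,*
$$\frac{R_{\rm lin}}{R_*}\ge c\Big(\frac{\ln\ln n}{\ln\ln\ln n}\Big)^2 .$$

## 5 Conclusion

Local averaging is minimax for Lipschitz regression up to a factor of order $\log^2 n$ on every compact metric space, under every independent design and test distribution. This order is attained. Signed weights can improve the worst case by at most a factor of order $(\log\log n)^2$. Appendix B describes the questions that remain.

## References

- A. Andoni. High frequency moments via max-stability. *ICASSP*, 2017.
- T. Austin. On the failure of concentration for the $\ell^\infty$-ball. *Israel J. Math.*, 2016.
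- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.
- J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson, N. Linial. The influence of variables in product spaces. *Israel J. Math.*, 1992.
- G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SODA*, 2001.
- L. de Haan. A spectral representation for max-stable processes. *Ann. Probab.*, 1984.
- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- D. Donoho, I. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.
- D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 1990.
- M. Dyer, Z. Füredi, C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Struct. Algorithms*, 1992.
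- J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 2004.
- E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.
- E. Friedgut, G. Kalai. Every monotone graph property has a sharp threshold. *Proc. Amer. Math. Soc.*, 1996.
- L.-A. Gottlieb, A. Kontorovich, R. Krauthgamer. Efficient regression in metric spaces via approximate Lipschitz extension. *IEEE Trans. Inf. Theory*, 2017.
- L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
- L. Györfi, V. Pestov, H. Walk, R. Weiss. On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896, 2026.
- A. Juditsky, A. Nemirovski. Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.*, 2018.
- E. Kelman, G. Kindler, N. Lifshitz, D. Minzer, M. Safra. Towards a proof of the Fourier-entropy conjecture? *Geom. Funct. Anal.*, 2020.
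- S. Kpotufe. $k$-NN regression adapts to local intrinsic dimension. *NeurIPS*, 2011.
- S. Kulkarni, S. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Trans. Inf. Theory*, 1995.
- J. Lee, A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- R. Pathak, C. Ma, M. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. *ICML*, 2022.
- C. Stone. Consistent nonparametric regression. *Ann. Statist.*, 1977.
- C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

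## A Proofs

### A.1 Proof of Lemma 1

Draw $f\sim\pi$ and an independent uniform sign $\sigma$, and set $u=(\sigma(f-f(z)))_+$. This function is $1$-Lipschitz and takes values in $[0,2]$. Let $u_1,u_2,\dots$ be independent copies of $u$. Independently, let $\tau_1,\tau_2,\dots$ be independent Bernoulli variables with mean $q=1/2592$. Put $\theta=s/4$ and
$$G=\max_{1\le j\le\lceil4/\theta^2\rceil}\ \frac{\tau_ju_j}{\sqrt j}.$$
Then $G$ is $1$-Lipschitz and takes values in $[0,2]$.

Fix $x,y$ as in the statement, and write
$$\Delta_j=|u_j(x)-u_j(y)|,\qquad M_j=\max(u_j(x),u_j(y)).$$
For real $a,a'$ we have $|a-a'|=|a_+-a'_+|+|a_--a'_-|$. Averaging over $\sigma$ therefore gives
$$\mathbb E\Delta_j^2\ge\tfrac14\rho_\pi(x,y)^2>s^2,\qquad \mathbb EM_j^2\le\tfrac12\big(\rho_\pi(x,z)^2+\rho_\pi(y,z)^2\big)\le81s^2 .$$

Define the events
$$E_j=\{\tau_j=1,\ \Delta_j\ge2\theta\sqrt j\},\qquad F_j=\{\tau_j=1,\ M_j\ge\theta\sqrt j\}.$$
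We have $E_j\subseteq F_j$, and both events are empty for $j>4/\theta^2$. Summing tail probabilities,
$$\sum_j\Pr(E_j)=q\,\mathbb E\Big\lfloor\frac{\Delta_1^2}{4\theta^2}\Big\rfloor\ge3q,\qquad\sum_j\Pr(F_j)\le q\,\frac{\mathbb EM_1^2}{\theta^2}\le\frac12 .$$

The events $E_j\cap\bigcap_{i\ne j}F_i^c$ are disjoint. By independence, their total probability is at least $3q/2=1/1728$. On the $j$-th of them, $G-u_j/\sqrt j$ lies in $[0,\theta]$ at both $x$ and $y$. Hence $|G(x)-G(y)|\ge2\theta-\theta=s/4$. ∎

### A.2 Proof of Lemma 2

We may assume $T_s\neq\emptyset$. We construct random cells in two stages and then fix a good outcome.

**First stage.** Let $Z$ be a maximal subset of $T_s$ whose pairwise $\rho_\pi$-distances exceed $8s$. The balls $B_\pi(z,r_\pi(z))$, $z\in Z$, are disjoint, and each has $\Lambda$-mass at least $r_\pi(z)^{-2}\ge1/4$. Thus $|Z|\le4n$. By maximality, every point of $T_s$ is within $\rho_\pi$-distance $8s$ of $Z$.

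Draw $R$ uniformly from $[8s,9s]$, and independently order $Z$ uniformly at random. Assign each point of $\mathcal X$ to the first center within $\rho_\pi$-distance $R$, if there is one. Every point of $T_s$ is assigned, and the cluster of $z$ lies in $B_\pi(z,9s)$.

**Second stage.** For each $z\in Z$, independently draw $L$ copies $G_1,\dots,G_L$ of the function from Lemma 1, and shifts $\zeta_1,\dots,\zeta_L$ uniform on $[0,\theta)$, where $\theta=s/4$. Split the cluster of $z$ according to the value of
$$\Big(\big\lfloor(G_\ell(\cdot)+\zeta_\ell)/\theta\big\rfloor\Big)_{\ell\le L}.$$
This gives finitely many disjoint Borel cells.

Fix $x\in T_s$. We call $x$ *good* if the following three conditions hold.

*(i) The first center $z^*$ with $\rho_\pi(x,z^*)\le R+\beta$ satisfies $\rho_\pi(x,z^*)\le R-\beta$.*

In this case all of $B_\pi(x,\beta)$ is assigned to $z^*$. To bound the failure probability, list the centers as $z_1,z_2,\dots$ by increasing distance from $x$. Failure with $z^*=z_j$ requires $R$ to lie in an interval of length $2\beta$. It also requires $z_j$ to precede $z_1,\dots,z_{j-1}$ in the random order. So (i) fails with probability at most
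$$\sum_{j\le4n}\frac{2\beta}{s}\cdot\frac1j\le\frac{1+\ln(4n)}{32L}\le\frac1{32}.$$

*(ii) In the cluster of $x$, every $G_\ell(x)+\zeta_\ell$ is at distance more than $\beta$ from $\theta\mathbb Z$.*

This fails with probability at most $2\beta L/\theta=1/8$.

*(iii) The part of the cell of $x$ outside $B_\pi(x,2s)$ has $\Lambda$-mass at most $1/2$.*

Condition on the first stage, and let $y$ be in the cluster of $x$ with $\rho_\pi(x,y)>2s$. If $|G_\ell(x)-G_\ell(y)|\ge\theta$ for some $\ell$, the two points lie in different cells. By Lemma 1, they share a cell with probability at most $e^{-L/1728}\le1/(16n)$. The expected mass in (iii) is therefore at most $1/16$. By Markov's inequality, (iii) fails with probability at most $1/8$.

Thus each $x\in T_s$ is good with probability more than $1/2$. By Fubini's theorem, there is an outcome in which the set $T_s'$ of good points has $\nu(T_s')\ge\nu(T_s)/2$. Fix this outcome and keep the cells that contain a good point.

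Since $\rho_\pi\le d$ and each $G_\ell$ is $1$-Lipschitz, conditions (i) and (ii) place the closed $d$-ball of radius $\beta$ around a good point $x$ inside its cell. Since $2s<r_\pi(x)$, we have $\Lambda(B_\pi(x,2s))<1/(4s^2)$. By (iii), the cell has mass at most $1/(4s^2)+1/2\le s^{-2}$. ∎

### A.3 Proof of Theorem 1

We first record a form of Assouad's argument (see Tsybakov, 2009).

**Lemma 4.** *Let $\psi_a:\mathcal X\to[0,1]$ be finitely many $1$-Lipschitz functions such that the sets $U_a=\{\psi_a>0\}$ are disjoint and $\int\psi_a^2\,d\Lambda\le1$. Then $R_*\ge\frac1{16}\sum_a\int\psi_a^2\,d\nu$.*

*Proof.* For a sign vector $\omega$, let $f_\omega=\frac12\sum_a\omega_a\psi_a$. At most two terms contribute to $f_\omega(x)-f_\omega(z)$, so $f_\omega\in\mathcal F$.

Flipping $\omega_a$ changes the law of the data by a Kullback–Leibler divergence of $\frac12\int\psi_a^2\,d\Lambda\le\frac12$. By Pinsker's inequality, the total variation distance is at most $1/2$. So for uniform $\omega$, every guess of $\omega_a$ is wrong with probability at least $1/4$.

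Given an estimator $\hat f$, guess $\omega_a$ according to which of $\pm\psi_a/2$ is closer to $\hat f$ in $L_2(U_a,\nu)$. A wrong guess implies $\int_{U_a}(\hat f-f_\omega)^2d\nu\ge\frac14\int\psi_a^2\,d\nu$. Summing over $a$ proves the lemma. ∎

**Lower bound on $R_*$.** Fix $\pi$. By (1), the sets $T_s$ with $s=2^{-j}$, $j\ge1$, partition $\mathcal X$, and only finitely many are nonempty. Keep a residue class of $j$ modulo $3$ that carries at least a third of $\int r_\pi^2\,d\nu$.

Apply Lemma 2 at each retained scale $s$. For each cell $C_a$ that meets $T'_s$, set
$$\psi_a(x)=\big(\beta-d(x,\,C_a\cap T_s')\big)_+ .$$
This function is $1$-Lipschitz, vanishes outside $C_a$, and equals $\beta$ on $C_a\cap T_s'$. Moreover, $\int\psi_a^2\,d\Lambda\le\beta^2s^{-2}\le1$.

Bumps of the same scale are positive on disjoint sets. By (1) and $\beta\le s$, a bump of scale $s$ is positive only where $s<r_\pi<5s$. Retained scales differ by a factor of at least $8$, so bumps of different scales are also positive on disjoint sets.

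Since $r_\pi\le4s$ on $T_s$, Lemma 4 gives
$$R_*\ \ge\ \frac1{16}\sum_{s\text{ retained}}\frac{s^2}{64^2L^2}\cdot\frac{\nu(T_s)}2\ \ge\ \frac1{3\cdot2^{21}L^2}\int r_\pi^2\,d\nu .$$
Taking the supremum over $\pi$ proves the first inequality of the theorem.

**Upper bound on $R_{\rm avg}$.** Call a bounded Borel function $\kappa:\mathcal X^2\to[0,\infty)$ a *kernel* if $\int\kappa(x,z)\Lambda(dz)=1$ for all $x$. Kernels form a convex set. Define
$$b_f(x)=\int\kappa(x,z)(f(z)-f(x))\,\Lambda(dz),\qquad v(x)=\int\kappa(x,z)^2\,\Lambda(dz),$$
$$J(\kappa,f)=\int(b_f^2+v)\,d\nu .$$
The function $J$ is convex in $\kappa$. By the Cauchy–Schwarz inequality, $v\ge1/n$.

Let $\hat f$ be the Nadaraya–Watson estimator with weights proportional to $\kappa(x,X_i)$, using uniform weights when these all vanish. Put
$$U=\sum_i\kappa(x,X_i)(Y_i-f(x)),\qquad V=\sum_i\kappa(x,X_i).$$
By independence, $\mathbb EU^2\le b_f(x)^2+5v(x)$. Also $\mathbb EV=1$ and $\operatorname{Var}V\le v(x)$, so $\Pr(V<1/2)\le4v(x)$.

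When $V\ge1/2$, the squared error at $x$ is at most $4U^2$. Given any design, the conditional mean squared error is at most $5$. Hence
$$\mathbb E(\hat f(x)-f(x))^2\le4b_f(x)^2+40v(x),$$
and the risk at $f$ is at most $40J(\kappa,f)$.

By the Arzelà–Ascoli theorem, there is a finite set $\mathcal F_0\subseteq\mathcal F$ that approximates every $f\in\mathcal F$ within $1/(2\sqrt n)$ in the supremum norm. If $f_0$ approximates $f$, then $|b_f-b_{f_0}|\le n^{-1/2}\le\sqrt v$, so $J(\kappa,f)\le3J(\kappa,f_0)$. Consequently
$$R_{\rm avg}\le120\,J^*,\qquad\text{where }\ J^*=\inf_\kappa\max_{f\in\mathcal F_0}J(\kappa,f).$$

Consider the vectors in $\mathbb R^{\mathcal F_0}$ that dominate $J(\kappa,\cdot)$ coordinatewise for some $\kappa$. They form a convex set, disjoint from the open convex set of vectors whose coordinates are all below $J^*$. A separating hyperplane gives a distribution $\pi$ on $\mathcal F_0$ such that $\mathbb E_{f\sim\pi}J(\kappa,f)\ge J^*$ for every kernel $\kappa$.

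Apply this to
$$\kappa(x,z)=\frac{\mathbf 1[\rho_\pi(x,z)\le r_\pi(x)]}{\Lambda(B_\pi(x,r_\pi(x)))} .$$
For this kernel, $v(x)\le r_\pi(x)^2$ by Definition 1, and $\mathbb E_{f\sim\pi}b_f(x)^2\le r_\pi(x)^2$ by Jensen's inequality. Thus $J^*\le2\mathsf D$ and $R_{\rm avg}\le240\,\mathsf D$. ∎

### A.4 Proof of Proposition 1

**(a)** Write $\bar x=x-(\frac12,\dots,\frac12)$ and consider the functions $f_j(x)=\bar x_j$, $j\le m$, which lie in $\mathcal F$. The noise is centered and independent of the weights. So the sum of the $m$ risks of a local averaging rule is at least $\mathbb E\|\bar x-\sum_iw_i\bar X_i\|_2^2$, where $x$ is an independent uniform test point.

Let $\sigma$ be the vector of signs of $\bar x$. Then $\mathbb E\langle\sigma,\bar x\rangle=m/4$. Given $x$, each $\langle\sigma,\bar X_i\rangle$ is centered and sub-Gaussian with variance proxy $m/4$. Therefore
$$\mathbb E\Big\langle\sigma,\sum_iw_i\bar X_i\Big\rangle\le\mathbb E\max_i\langle\sigma,\bar X_i\rangle\le\sqrt{\frac{m\ln n}2}\le\frac m8 .$$
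Since $\|\sigma\|_2=\sqrt m$, the sum of the risks is at least $(m/8)^2/m=m/64$. One of them is at least $1/64$.

**(b)** For $S\subseteq\{1,\dots,m\}$ with $|S|=k$, let
$$f_S(x)=\frac1{2\pi k}\cos\Big(2\pi\sum_{j\in S}x_j\Big).$$
These functions lie in $\mathcal F$, are orthogonal, and have squared norm $1/(8\pi^2k^2)$.

Given the design, the output of a linear smoother of finite risk lies in a subspace of $L_2(\nu)$ of dimension at most $n$ that does not depend on $f$. The squared norms of the projections of orthonormal vectors onto this subspace sum to at most $n$. Averaging the squared distance from $f_S$ to the subspace over $S$ and over the design proves the bound. ∎

### A.5 Proof of Lemma 3

Identify the dyadic cells of side $2^{-b}$ with $\{0,1\}^{mb}$, where bit $(i,k)$ is the $k$-th binary digit of coordinate $i$. For a function $g$ on this discrete cube, define the weighted influence
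$$I(g)=\sum_{i\le m}\sum_{k\le b}k\operatorname{Inf}_{(i,k)}(g).$$
We first approximate the sets of small weighted influence.

**Lemma 5.** *There is a family $\mathcal B$ of subsets of $\{0,1\}^{mb}$, containing the whole cube and satisfying $\ln(2|\mathcal B|)\le H(m,K)$, with the following property. Whenever $I(\mathbf 1_A)\le256K\operatorname{vol}(A)$, some $B\in\mathcal B$ has $\operatorname{vol}(A\triangle B)\le\operatorname{vol}(A)/125$.*

*Proof.* For a set $S$ of bits, let $w(S)=\sum_{(i,k)\in S}k$. Put $D=64000K$ and $\mathcal W=\{S:w(S)\le D\}$. With $y=D/(m+D)$,
$$|\mathcal W|\le y^{-D}\prod_{k\ge1}(1+y^k)^m\le y^{-D}e^{my/(1-y)}=\big(e(1+m/D)\big)^D.\tag{3}$$

Let $A$ satisfy the hypothesis, and write $g=\mathbf 1_A$ and $\alpha=\operatorname{vol}(A)$. Since $\sum_Sw(S)\hat g(S)^2=I(g)/4\le64K\alpha$, we have
$$\sum_{S\notin\mathcal W}\hat g(S)^2\le\alpha/1000.\tag{4}$$
For any function $P$,
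$$\operatorname{vol}\big(A\triangle\{P>1/2\}\big)\le4\|g-P\|_2^2.\tag{5}$$
We give two families with the required approximation property and use the smaller. Both contain the empty set and the whole cube.

*First family.* Take all linear threshold functions of the characters $(\chi_S)_{S\in\mathcal W}$. The property follows from (4) and (5) with $P=\sum_{S\in\mathcal W}\hat g(S)\chi_S$. By (3),
$$\ln(2|\mathcal B|)\le1+(|\mathcal W|+1)^2\le(2+m/K)^{C_0K}.$$

*Second family.* Take all linear threshold functions of at most $M=\lceil K^{C_1K}\rceil$ characters from $\mathcal W$, where $C_1$ is a large absolute constant. If $\alpha=0$ or $\alpha\ge125/126$, use the empty set or the whole cube. Otherwise $\operatorname{Var}(g)\ge\alpha/126$, so
$$\sum_e\operatorname{Inf}_e(g)\le I(g)\le256\cdot126\,K\operatorname{Var}(g).$$
Fact 1 with $\eta=1/1000$ gives a collection $\mathcal S$ of at most $M$ sets that misses Fourier weight at most $\alpha/1000$. By (4), the function $P=\sum_{S\in\mathcal S\cap\mathcal W}\hat g(S)\chi_S$ has $\|g-P\|_2^2\le\alpha/500$, and (5) gives the property. Finally, by (3),
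$$\ln(2|\mathcal B|)\le1+M\ln|\mathcal W|+(M+1)^2\le K^{C_0K}\ln(2m).\qquad∎$$

We now prove Lemma 3 with this family. Since $\mathcal B$ contains the whole cube, $|\int h|\le\delta$. The cube has diameter $1$, so $\|h\|_\infty\le1+\delta$. If $\delta\ge1$, this gives $\|h\|_2^2\le4\delta^2$. We may therefore assume that $\|h\|_\infty\le2$ and $h\ne0$.

**Choosing a level.** Let
$$Q=\max_{t>0}\ t^3\operatorname{vol}(|h|\ge t).$$
By upper semicontinuity, the maximum is attained at some $t\in(0,2]$. Put $p=\operatorname{vol}(|h|\ge t)$, so that $Q=t^3p$. Integrating the tail bound $\operatorname{vol}(|h|\ge a)\le Q/a^3$ gives, for every measurable set $E$,
$$\|h\|_2^2\le3Q^{2/3},\qquad\int_E|h|\le\tfrac32Q^{1/3}\operatorname{vol}(E)^{2/3}.\tag{6}$$

If $t<1/K$, then $Q\le K^{-3}$ and (6) proves the lemma. Assume $t\ge1/K$. After replacing $h$ by $-h$ if necessary,
$$\operatorname{vol}(h\ge t)\ge p/2,\qquad\operatorname{vol}(h>t/2)\le8p .$$

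**Finding a set of small influence.** Let $u=\min\{1,(2h/t-1)_+\}$. It is $2K$-Lipschitz for $\ell_\infty$, so $\|\nabla u\|_1\le2K$ almost everywhere. Its gradient vanishes almost everywhere on $\{u=0\}$. Hence
$$\int\|\nabla u\|_1\le16Kp .$$

Let $\bar u$ be the average of $u$ over dyadic cells of side $2^{-b}$. Then $\|u-\bar u\|_\infty\le2K\cdot2^{-b}\le1/8$.

Flipping the $k$-th digit of coordinate $i$ keeps that coordinate in the same dyadic interval of length $2^{1-k}$. The resulting change in $u$ is at most the integral of $|\partial_iu|$ over this interval, so its mean absolute value is at most $2^{1-k}\int|\partial_iu|$. For $k\le b$ the flip translates cells onto cells, so Jensen's inequality gives the same bound for $\operatorname{Inf}_{(i,k)}(\bar u)$. Since $\sum_{k\ge1}k2^{1-k}=4$,
$$\int_0^1I(\mathbf 1_{\{\bar u>a\}})\,da=I(\bar u)\le4\int\|\nabla u\|_1\le64Kp .$$

Choose $a\in(1/4,3/4)$ such that $A=\{\bar u>a\}$ has $I(\mathbf 1_A)\le128Kp$. Since $\|u-\bar u\|_\infty\le1/8$,
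$$\{h\ge t\}\subseteq A\subseteq\{h>t/2\}.$$
It follows that $p/2\le\operatorname{vol}(A)\le8p$, that $I(\mathbf 1_A)\le256K\operatorname{vol}(A)$, and that $\int_Ah\ge tp/2$.

**Passing to a test set.** Lemma 5 gives $B\in\mathcal B$ with $\operatorname{vol}(A\triangle B)\le8p/125$. By (6) and $t\le2$,
$$\delta\ \ge\ \int_Ah-\int_{A\triangle B}|h|\ \ge\ \frac{tp}2-\frac{6tp}{25}\ \ge\ \frac{tp}4\ \ge\ \frac Q{16}.$$
Applying (6) once more, $\|h\|_2^2\le3(16\delta)^{2/3}\le20\,\delta^{2/3}$. ∎

### A.6 Proof of Theorem 2

Let $\hat f$ be the estimator (2). Write $H=H(m,K)$ and
$$\Xi=\max_{B\in\mathcal B}\Big|\frac1n\sum_iY_i\mathbf 1_B(X_i)-\int_Bf\,d\nu\Big| .$$
After centering, each $Y_i\mathbf 1_B(X_i)$ is sub-Gaussian with variance proxy $2$. The maximal inequality for sub-Gaussian variables gives
$$\mathbb E\,\Xi^2\le C\ln(2|\mathcal B|)/n\le CH/n.\tag{7}$$

The true function $f$ is a candidate in (2), so $|\int_B(\hat f-f)\,d\nu|\le2\Xi$ for all $B\in\mathcal B$. Apply Lemma 3 to the $1$-Lipschitz function $h=(\hat f-f)/2$, for which $\delta\le\Xi$. By (7) and Jensen's inequality,
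$$\mathbb E\|\hat f-f\|_2^2\le C\big(K^{-2}+(H/n)^{1/3}+H/n\big).$$
If $H\le n$, the last term is at most the second. If $H>n$, the theorem holds because $\|\hat f-f\|_2^2\le4$. ∎

### A.7 Proof of Theorem 3

Both upper bounds follow from Theorem 1. Both ratios are at least $1$, so it suffices to prove the lower bounds for large $n$.

**Local averaging.** Take the cube with $m=\lceil32\ln n\rceil$, and let $K=a\ln n$ for a constant $a>0$. Then
$$H(m,K)\le n^{C_0a\ln(2+33/a)},$$
which is at most $\sqrt n$ if $a$ is small enough. Theorem 2 gives $R_*\le C/\ln^2n$. Proposition 1(a) gives $R_{\rm avg}\ge1/64$.

**Linear smoothers.** Take $m=2n$ and $K=a\ln n/\ln\ln n$, with $a=1/(4C_0)$. For large $n$,
$$H(m,K)\le n^{1/4}\ln(4n)\le\sqrt n .$$
Theorem 2 gives $R_*\le C(\ln\ln n/\ln n)^2$. Proposition 1(b) with $k=1$ gives $R_{\rm lin}\ge1/(16\pi^2)$. ∎

### A.8 Proof of Theorem 4

Let $m$ be a large power of two, $n=m^m$, and $\gamma=\sqrt{m/n}$. Let $\mathcal X$ consist of the centers of the $n$ cells of side $1/m$ in $[0,1]^m$, with the metric $d=\gamma\|\cdot\|_\infty$.

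**Linear smoothers.** View functions on $\mathcal X$ as vectors in $\mathbb R^n$. A linear smoother is a matrix $W$, and its risk at $f$ is
$$\frac1n\big(\|(W-\mathrm{Id})f\|_2^2+\|W\|_F^2\big).$$
The functions $f_j(x)=\frac\gamma{2\pi}\cos(2\pi x_j)$, $j\le m$, lie in $\mathcal F$. They are orthogonal and have squared Euclidean norm $m/(8\pi^2)$.

Let $e_j=f_j/\|f_j\|_2$ and $a_j=e_j^\top We_j$, so that $\|W\|_F^2\ge\sum_ja_j^2$. Averaging the risk over $j$ gives at least
$$\frac1n\sum_{j=1}^m\Big(\frac{(1-a_j)^2}{8\pi^2}+a_j^2\Big)\ge\frac{m}{n(1+8\pi^2)}.$$
Thus $R_{\rm lin}\ge c\gamma^2$.

**The nonlinear estimator.** Take $K=\ln m/(4C_0\ln\ln m)$. For large $m$ we have $H(m,K)\le\sqrt m$ and $2^b\le m$. In particular, every set of $\mathcal B$ is a union of cells of side $1/m$.

Use the estimator (2). The average $\frac1n\sum_iY_i\mathbf 1_B(X_i)$ still has mean $\int_Bf\,d\nu$, so (7) holds. As before, $|\int_B(\hat f-f)\,d\nu|\le2\Xi$ for all $B\in\mathcal B$.

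By McShane's extension theorem, $h=(\hat f-f)/(2\gamma)$ extends to a function on $[0,1]^m$ that is $1$-Lipschitz for $\ell_\infty$. On each cell it differs from its value at the center by at most $1/m$. Hence
$$\delta\le\Xi/\gamma+1/m,\qquad\|h\|_{L_2(\nu)}\le\|h\|_{L_2(\operatorname{vol})}+1/m .$$
By (7) and $n\gamma^2=m$, we have $\mathbb E\delta^2\le C/\sqrt m$. Lemma 3 now gives
$$R_*\le C\gamma^2\big(K^{-2}+m^{-1/6}\big)\le C\gamma^2K^{-2}.$$
Therefore $R_{\rm lin}/R_*\ge cK^2$. The theorem follows because $\ln m\sim\ln\ln n$. ∎

## B Discussions

### B.1 The Remaining Gaps

The order of $\Gamma_{\rm avg}$ is determined exactly. For $\Gamma_{\rm lin}$ we determine the exponent of the logarithm, but a factor $(\log\log n)^2$ separates our bounds. It comes entirely from the count $K^{C_\eta K}$ in Fact 1. By Markov's inequality, the Fourier entropy–influence inequality conjectured by Friedgut and Kalai (1996) would replace this count by $2^{C_\eta K}$. The same proof would then give $\Gamma_{\rm lin}(n)=\Theta(\log^2n)$.

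For fixed designs, Theorem 4 rules out a constant ratio but does not identify its order. We also do not know whether the price of linearity is bounded on subsets of Euclidean space, uniformly in the dimension.

### B.2 Limitations of the Analysis

The results compare risks and make no claim about running time. The kernel in Theorem 1 depends on the metric and on the training and test distributions, and it need not be a function of distance alone. The theorem therefore does not say that ordinary nearest neighbors in the metric $d$ are near-optimal.

We assume bounded regression functions, Gaussian noise of unit variance and independent training points. Noiseless observations and dependent designs are not covered.
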